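\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\SM}[2]{S_{\mathrm M}(#1\|#2)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Honest quantum state reports and the measured relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blume-Kohout and Hayden derived the quantum relative entropy from a
test that keeps an experimentalist honest about her state. Their
rewards depend only on an outcome's label and predicted probability.
We let the reward depend arbitrarily on the observed projector too,
and classify the resulting tests. In dimension at least three, a
projective test with continuous expected reward enforces honesty if
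and only if it pays the log-likelihood ratio against a fixed reference
state, on a measurement that attains the measured relative entropy.
The original test is the case of a maximally mixed reference. The
assumptions of dimension, projectivity and continuity are all needed.
\end{abstract}

\maketitle

Suppose that a laboratory announces the state of its source, and that
a skeptic checks the claim by measuring one copy and paying according
to the result. If the payments make the true state the most profitable
announcement, then the money lost by a wrong announcement is an
operational measure of its error. Blume-Kohout and Hayden~\cite{BKH}
asked which such tests obey the likelihood principle, under which the
payment for an event ignores the probabilities assigned to other
events. Their ``honest experimentalist'' theorem selects one test,
called HERS: measure in an eigenbasis of the announced state, and pay
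the logarithm of the predicted probability. The loss is then the
quantum relative entropy.

In that theorem the reward cannot depend on \emph{which} projector was
observed. The likelihood principle imposes no such restriction, and
the classical theorem of Acz\'el~\cite{Aczel} gives each event a reward
function of its own. Here we give each projector its own reward
function and determine all the honest, continuous tests. Up to the
origin and unit of payment, there is one for each full-rank reference
state, and the value of an honest report is the \emph{measured}
relative entropy to that state. We also drop the hypothesis, made
in~\cite{BKH}, that the rewards satisfy the classical propriety
inequality within each basis.

\textbf{Paying for the Observed Event: }
Let $\St$ be the set of positive definite density operators on
$\mathbb C^n$. Alice holds $\rho\in\St$ and reports $\sigma\in\St$.
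(We return to singular states later.) Her employer Bob then performs a
projective measurement $\{P_i\}$, which may depend on $\sigma$ in any
way. Its nonzero projectors may have any ranks, and are labeled by
distinct positive integers. He pays $z_i\in\mathbb R$ for outcome $i$.
Alice expects to earn
\begin{equation}
\Rb(\rho:\sigma)=\Tr\rho Z(\sigma),\qquad Z(\sigma)=\sum_i z_iP_i ,
\end{equation}
and the \emph{value} of her state is $G(\rho)=\Rb(\rho:\rho)$. We write
$p_i=\Tr\rho P_i$ and $s_i=\Tr\sigma P_i$, and ask three things of
Bob's scheme.
\begin{enumerate}
\item \emph{Honesty.} $\Rb(\rho:\sigma)<\Rb(\rho:\rho)$ whenever
$\sigma\ne\rho$.
\item \emph{Locality.} $z_i=R_i(P_i,s_i)$ for some fixed functions
$R_1,R_2,\ldots$
\item \emph{Continuity.} $\Rb(\rho:\sigma)$ is continuous in $\sigma$
for each $\rho$. Equivalently, $Z$ is continuous.
\end{enumerate}
Neither the functions $R_i$ nor the choice of measurement need be
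continuous, or even measurable.

For $\tau\in\St$, put $t_i=\Tr\tau P_i$. The measured relative
entropy~\cite{Donald,BFT} is
\begin{equation}\label{eq:SM}
\SM{\sigma}{\tau}=\max_{\{P_i\}}\sum_i s_i\ln\frac{s_i}{t_i},
\end{equation}
where the maximum over projective measurements exists by compactness.
A \emph{likelihood-ratio scheme} (LRS) with reference $\tau$ answers
each report $\sigma$ with a measurement attaining this maximum, and
pays
\begin{equation}\label{eq:pay}
z_i=C+D\ln\frac{\Tr\sigma P_i}{\Tr\tau P_i}
\end{equation}
for fixed $C\in\mathbb R$ and $D>0$. As we shall see, this measurement
need not diagonalize $\sigma$.

\textbf{An LRS keeps Alice honest}:
This direction follows from a variational formula for $S_{\mathrm M}$
due to Petz and to Berta, Fawzi and
Tomamichel~\cite[Lemma~1]{BFT}, whose short derivation we include.
The gradient of $X\mapsto\Tr\tau e^X$ on Hermitian operators is
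\begin{equation}
T(X)=\int_0^1e^{uX}\tau e^{(1-u)X}\,du .
\end{equation}

\begin{lemma}\label{lem:suff}
Every LRS is honest, local and continuous. Its payoff operator is
$Z(\sigma)=CI+D\Lambda(\sigma)$, where $\Lambda(\sigma)$ does not depend
on the choice of optimal measurement and satisfies
\begin{equation}\label{eq:Lambda}
T(\Lambda(\sigma))=\sigma,\qquad
\Tr\sigma\Lambda(\sigma)=\SM{\sigma}{\tau}.
\end{equation}
\end{lemma}

\textbf{Proof}: Locality is clear. Define
\[
\Phi_\rho(X)=\Tr\rho X-\Tr\tau e^X+1 .
\]
Summing the scalar inequality $px-te^x+p\le p\ln(p/t)$ over an
eigenbasis of $X$ gives $\Phi_\rho(X)\le\SM{\rho}{\tau}$. Put
$\Lambda(\sigma)=\sum_i\ln(s_i/t_i)P_i$. Then
$\Tr\tau e^{\Lambda(\sigma)}=1$, so
\[
\Tr\rho\Lambda(\sigma)=\Phi_\rho(\Lambda(\sigma))
\le\SM{\rho}{\tau}=\Tr\rho\Lambda(\rho).
\]
If equality holds, $\Lambda(\sigma)$ maximizes $\Phi_\rho$, and
stationarity gives $T(\Lambda(\sigma))=\rho$. Equality does hold for
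$\rho=\sigma$. This proves (\ref{eq:Lambda}), and shows that it holds
for no other $\rho$.

The function $\omega\mapsto\Phi_\sigma(\ln\omega)$ is strictly concave
on $\omega>0$. Indeed, with $K_u=(\omega+uI)^{-1}$, its second
derivative in a Hermitian direction $H\neq0$ is
\[
-2\int_0^\infty\Tr(\sigma K_uHK_uHK_u)\,du<0 .
\]
So $\Lambda(\sigma)$ is the only maximizer of $\Phi_\sigma$. It is
locally bounded in $\sigma$, since
$\lambda_{\min}(\sigma)\le s_i/t_i\le1/\lambda_{\min}(\tau)$. If
$\sigma_k\to\sigma$ in $\St$, every limit point of $\Lambda(\sigma_k)$
maximizes $\Phi_\sigma$. Hence $\Lambda$ is continuous. \qed

\textbf{There are no other schemes}:
For the converse we work with payoff operators in place of states.
Locality controls what happens when a payoff is perturbed by an
operator that commutes with it. We will show that some report has a
scalar payoff, which commutes with everything, and recover the whole
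scheme from that one report.

In any honest scheme $G$ is a supremum of linear functions, so it is
convex and continuous on $\St$~\cite{Savage,Frongillo}. Adding two
honesty inequalities gives
\begin{equation}\label{eq:mono}
\Tr(\rho-\sigma)\big(Z(\rho)-Z(\sigma)\big)>0\qquad(\rho\ne\sigma).
\end{equation}

\begin{lemma}\label{lem:chart}
In an honest, continuous scheme, $(\sigma,t)\mapsto Z(\sigma)+tI$ is a
homeomorphism from $\St\times\mathbb R$ onto an open connected set
$\Omega$ of Hermitian operators. Write its inverse as
\[
X=Z(\sigma_X)+F(X)I .
\]
Then $F$ is continuously differentiable with gradient $\sigma_X$, and
$G$ is differentiable on $\St$ with gradient $Z$. For all $\rho\in\St$
and $X\in\Omega$,
\begin{equation}\label{eq:fenchel}
G(\rho)\ge\Tr\rho X-F(X).
\end{equation}
\end{lemma}

\textbf{Proof}: The map is continuous, and injective by
(\ref{eq:mono}). Both spaces have dimension $n^2$, so invariance of
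domain gives the first claim. Inequality (\ref{eq:fenchel}) restates
honesty, and is an equality at $\rho=\sigma_X$. Using it at two points
gives
\begin{align*}
0&\le F(Y)-F(X)-\Tr\sigma_X(Y-X)\\
&\le\Tr(\sigma_Y-\sigma_X)(Y-X)=o(\|Y-X\|).
\end{align*}
Similarly, $G(\rho)-G(\sigma)-\Tr(\rho-\sigma)Z(\sigma)$ lies between
$0$ and the left side of (\ref{eq:mono}), which is
$o(\|\rho-\sigma\|)$. \qed

Locality enters only through the next lemma, which is proved in
Appendix~\ref{app:commuting}. It says that along commuting directions
$F$ has the log-sum-exp form of Hanson's classical market cost
function~\cite{Hanson}, with one scale $D$ for all bases.

\begin{lemma}\label{lem:commuting}
Let $n\ge3$, and let the scheme be honest, local and continuous. There
is a constant $D>0$ such that
\begin{equation}\label{eq:commuting}
F(X+Y)=F(X)+D\ln\Tr\sigma_Xe^{Y/D}
\end{equation}
whenever $[X,Y]=0$ and the segment from $X$ to $X+Y$ lies in $\Omega$.
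\end{lemma}

It is not yet clear that $\Omega$ contains a scalar, because $G$ might
approach its infimum only at the boundary of $\St$. We now exclude
this.

\begin{lemma}\label{lem:riskless}
Under the same hypotheses, there are $\tau\in\St$ and $C\in\mathbb R$
with $Z(\tau)=CI$.
\end{lemma}

\textbf{Proof}: Rescale so that $D=1$, and suppose that $Z(\sigma)$ is
never a scalar. For $0<a<1/n$, let
\[
m(a)=\min\{G(\sigma):\sigma\in\St,\ \sigma\ge aI\}.
\]
This function is convex, and therefore continuous. Fix $a$ and a
minimizer $\sigma$. Write $Z(\sigma)=\lambda I+N$, where $\lambda$ is
the least eigenvalue, so that $N\ge0$ and $N\neq0$. Let $Q$ project onto
the support of $N$, and let $k\ge1$ be its rank.

By first-order optimality, $\sigma$ minimizes $\Tr\rho Z(\sigma)$ over
states $\rho\ge aI$. Thus $\sigma-aI$ is supported on $\ker N$, whence
\[
\Tr\sigma Q=ka,\qquad m(a)=\lambda+a\Tr N .
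\]
For $b$ near $a$, set $t=\ln(b/a)$. Then $N+tQ\ge0$, and
Lemma~\ref{lem:commuting} gives
\[
F(Z(\sigma)+tQ)=\ln\big(1+k(b-a)\big)\le k(b-a).
\]
Apply (\ref{eq:fenchel}) with $X=Z(\sigma)+tQ$ to every state
$\rho\ge bI$. Since $\Tr\rho X\ge\lambda+b\Tr N+bkt$, we obtain
\[
m(b)\ge m(a)+(b-a)\Tr N+k\Big[b\ln\frac ba-b+a\Big].
\]
The bracket is nonnegative, so we may replace $k$ by $1$. For
$h(a)=m(a)-a\ln a$, this reads
\begin{equation}\label{eq:support}
h(b)\ge h(a)+(b-a)(\Tr N-\ln a-1)
\end{equation}
for all $b$ near $a$.

A continuous function with a local supporting line at every point is
convex. (If it rose above a chord, the difference would be constant
near its leftmost maximizer, which is absurd.) So the slopes in
(\ref{eq:support}) are nondecreasing in $a$. But they are at least
$-\ln a-1$, which tends to $+\infty$ as $a\downarrow0$. This is a
contradiction. \qed

Change the origin and unit of payment so that $C=0$ and $D=1$. Then
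$0\in\Omega$, $\sigma_0=\tau$ and $F(0)=0$. Let $\Omega^*$ be the open
set of $X$ such that $tX\in\Omega$ for all $t\in[0,1]$. Every operator
commutes with $0$, so Lemma~\ref{lem:commuting} yields
\begin{equation}\label{eq:F}
F(X)=\ln\Tr\tau e^X\qquad(X\in\Omega^*).
\end{equation}
It remains to show that $\Omega^*$ accounts for every report.

\begin{lemma}\label{lem:continue}
An honest, continuous scheme with $Z(\tau)=0$ that satisfies
(\ref{eq:F}) is an LRS with reference $\tau$, $C=0$ and $D=1$.
\end{lemma}

\textbf{Proof}: Differentiating (\ref{eq:F}) gives
$\sigma_X=T(X)/\Tr T(X)$ on $\Omega^*$. Fix $\sigma\in\St$, and let
$X=\Lambda(\sigma)$ be the operator of Lemma~\ref{lem:suff}, so that
$T(X)=\sigma>0$.

1. We claim that $T(tX)>0$ for $0<t<1$. In an eigenbasis of $X$, with
$y_{jk}=(x_j-x_k)/2$,
\begin{equation}\label{eq:entries}
T(tX)_{jk}=\tau_{jk}\,e^{t(x_j+x_k)/2}\,
\frac{\sinh ty_{jk}}{ty_{jk}} ,
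\end{equation}
where quotients at $0$ are read as limits. We use the standard Fourier
integral (see~\cite{BP} for this method of comparing matrix means)
\[
\frac{\sinh ty}{t\sinh y}=\int_{\mathbb R}e^{iyv}\mu_t(v)\,dv,
\]
where $\mu_t(v)=\sin(\pi t)/[2t(\cosh\pi v+\cos\pi t)]>0$. Comparing
entries shows that
\[
T(tX)=\int_{\mathbb R}A_v\,T(X)\,A_v^\dagger\,\mu_t(v)\,dv,
\]
with $A_v=e^{(t-1+iv)X/2}$ invertible. The claim follows.

2. Suppose that $X\notin\Omega^*$, and let $t_0\in(0,1]$ be least with
$t_0X\notin\Omega$. For $t<t_0$ we have $tX\in\Omega^*$. As
$t\uparrow t_0$, the number $F(tX)$ converges, and $\sigma_{tX}$ tends
to $T(t_0X)/\Tr T(t_0X)$, which belongs to $\St$. Passing to the limit
in $tX=Z(\sigma_{tX})+F(tX)I$ puts $t_0X$ in $\Omega$, a contradiction.
So $X\in\Omega^*$, with $\sigma_X=\sigma$ and $F(X)=0$. That is,
$Z(\sigma)=\Lambda(\sigma)$.

3. Bob's measurement and payments satisfy $X=\sum_iz_iP_i$. Therefore
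$s_i=\Tr P_iT(X)=e^{z_i}t_i$, which is (\ref{eq:pay}). Finally,
$\sum_is_i\ln(s_i/t_i)=\Tr\sigma X=\SM{\sigma}{\tau}$, so his
measurement is optimal. \qed

Together, the lemmas establish our main result.

\begin{theorem}[Classification of honest tests]\label{thm:main}
Let $n\ge3$. A projective scheme is honest, local and continuous if and
only if there are $\tau\in\St$, $C\in\mathbb R$ and $D>0$ such that, for
every report $\sigma\in\St$, Bob's measurement attains
$\SM{\sigma}{\tau}$ and he pays
\[
z_i=C+D\ln\frac{\Tr\sigma P_i}{\Tr\tau P_i}.
\]
The value of a state is then $G(\rho)=C+D\,\SM{\rho}{\tau}$.
\end{theorem}

The parameters are unique: $\tau$ is the only minimizer of $G$, $C$ is
the minimum, and $D$ is then fixed by any other value. Classically,
each event may carry an arbitrary additive bonus~\cite{Aczel}. In the
quantum case a bonus survives, but it must be $-D$ times the logarithm
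of a Born probability, up to a common constant.

\textbf{The Confident Experimentalist: }
HERS exposes every singular report to an infinite loss, and~\cite{BKH}
uses this as an argument against such estimates. Other references
behave differently. Extend an LRS to all density operators by the same
prescription, with $\ln0=-\infty$ and $0\cdot(-\infty)=0$.

\begin{lemma}\label{lem:singular}
The extended LRS is honest on all density operators. If the support of
$\sigma$ lies in no proper $\tau$-invariant subspace, all the payments
for the report $\sigma$ are finite.
\end{lemma}

\textbf{Proof}: Let $\Pi=\sum_{s_i>0}P_i$, so that $\sigma$ is supported
in $\Pi$. If $\rho$ is not, then $\Rb(\rho:\sigma)=-\infty$. If it is,
the first paragraph of the proof of Lemma~\ref{lem:suff} applies on the
range of $\Pi$, with $\Pi\tau\Pi$ in the definitions of $\Phi_\rho$ and
$T$. It gives $\Rb(\rho:\sigma)\le G(\rho)$, with equality only when
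$\rho=T(\Lambda(\sigma))=\sigma$.

Next refine Bob's measurement to a basis. By the log-sum inequality and
its equality case, the basis is optimal and has the same likelihood
ratios. Take basis vectors $u$ in the range of $\Pi$ and $v$ in its
kernel, so that $s_u>0$ and $\sigma v=0$. Rotate $u$ by an angle
$\theta$ toward $e^{i\phi}v$. The two predicted probabilities become
$s_u\cos^2\theta$ and $s_u\sin^2\theta$, and the sum in (\ref{eq:SM})
changes by
\[
-2\theta\,\frac{s_u}{t_u}\,\mathrm{Re}\big(e^{i\phi}\bra u\tau\ket v\big)
+O\big(\theta^2\ln(1/|\theta|)\big).
\]
Optimality forces $\bra u\tau\ket v=0$. So $\Pi$ commutes with $\tau$,
and the hypothesis on $\sigma$ gives $\Pi=I$. \qed

In particular, if $\tau$ has simple spectrum, almost every pure report
carries only finite penalties.

\textbf{The Impartial Employer: }
We can now say exactly what distinguishes HERS. Write
$S(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$.

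\begin{corollary}\label{cor:hers}
For a scheme as in Theorem~\ref{thm:main}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\tau=I/n$. That is, the scheme is HERS, except that outcomes
within one eigenspace of $\sigma$ may be merged.
\item[(b)] The payments can be written as
$R_i(\operatorname{rank}P_i,s_i)$.
\item[(c)] Bob's measurement commutes with $\sigma$ for all $\sigma$ in
some nonempty open subset of $\St$.
\item[(d)] The loss $G(\rho)-\Rb(\rho:\sigma)$ is a constant multiple
of $S(\rho\|\sigma)$.
\item[(e)] In the extended LRS, every singular report risks an infinite
loss.
\end{enumerate}
\end{corollary}

\textbf{Proof}: If $\tau=I/n$, then $T(X)=e^X/n$ and
$\Lambda(\sigma)=\ln(n\sigma)$. This identifies the scheme and gives
(b)--(d). The same identity on the range of $\Pi$ shows that $\Pi$ is
the support of $\sigma$, which gives (e).

Assume (b). Choose $X\in\Omega$ with simple spectrum and an
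eigenprojector $P$, and put $p=\Tr\sigma_XP$. For a unitary $U$ near $I$
and small $y$, let $Y=U(X+yP)U^\dagger$. The probability
$\Tr\sigma_YUPU^\dagger$ is continuous in $(U,y)$, and strictly
increasing in $y$ by (\ref{eq:mono}). So for each $U$ near $I$ it equals
$p$ for some $y$. The corresponding payment is
$C+D\ln(p/\Tr\tau UPU^\dagger)$, and it lies in the countable set
$\{R_i(1,p)\}_i$. Being continuous in $U$, it is constant near $I$. By
analyticity $\Tr\tau UPU^\dagger$ is constant for all $U$, so
$\tau=I/n$.

Under (c), $\Lambda(\sigma)$ commutes with $\sigma$. Equations
(\ref{eq:Lambda}) and (\ref{eq:entries}) show that $\tau$ is diagonal in
a common eigenbasis. Thus $\tau$ commutes with an open set of states,
and is a scalar.

Under (d), taking $\sigma=\tau$ makes $\SM{\rho}{\tau}$ proportional to
$S(\rho\|\tau)$. For positive definite states these two quantities are
equal if and only if $[\rho,\tau]=0$~\cite[Thm.~2 and Prop.~5]{BFT}.
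Commuting states fix the ratio at $1$, so every $\rho$ commutes with
$\tau$.

Finally, if $\tau\ne I/n$, choose $\sigma$ of rank $n-1$ whose kernel is
not spanned by an eigenvector of $\tau$. Lemma~\ref{lem:singular} shows
that (e) fails. \qed

If Bob measures a basis and ignores labels as well as projectors,
continuity can be dispensed with. Honesty alone then implies the
classical inequality assumed in~\cite{BKH}.

\begin{theorem}\label{thm:plain}
Let $n\ge3$. Suppose that Bob measures in an orthonormal basis that
depends arbitrarily on $\sigma$, and pays $R(s_i)$ for an arbitrary
function $R:(0,1)\to\mathbb R$. The scheme is honest if and only if the
basis always diagonalizes $\sigma$ and $R(p)=C+D\ln p$ with $D>0$.
\end{theorem}

\textbf{Proof}: HERS is honest by Lemma~\ref{lem:suff}. Conversely, for
each strictly positive probability vector $\lambda$, let
$\sigma_\lambda$ maximize the continuous function $G$ among states with
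spectrum $\lambda$. Let $U$ be a unitary that is diagonal in Bob's basis
for $\sigma_\lambda$, and put $\rho=U\sigma_\lambda U^\dagger$. Then
\[
\Rb(\rho:\sigma_\lambda)=G(\sigma_\lambda)\ge G(\rho),
\]
so honesty gives $\rho=\sigma_\lambda$. Hence $\sigma_\lambda$ is
diagonal in that basis, say $\sigma_\lambda=\sum_j\lambda_jP_j$. For
another such vector $\mu\ne\lambda$,
\begin{align*}
\sum_j\mu_jR(\lambda_j)&<G\Big(\sum_j\mu_jP_j\Big)\\
&\le G(\sigma_\mu)=\sum_j\mu_jR(\mu_j).
\end{align*}
By Lemma~\ref{lem:aczel} of the appendix, $R(p)=C+D\ln p$ with $D>0$
locally, and therefore on all of $(0,1)$.

Now take any $\sigma$, and let $\bar\sigma=\sum_is_iP_i$ be its
dephasing in Bob's basis. Then $Z(\sigma)=CI+D\ln\bar\sigma$. Since
$\Tr\bar\sigma\ln\bar\sigma\ge\Tr\bar\sigma\ln\omega$ for all
$\omega\in\St$, the report $\sigma$ is optimal when the true state is
$\bar\sigma$. Honesty gives $\sigma=\bar\sigma$. \qed

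\textbf{The Contextual Employer: }
In the other direction, Bob might use a different reward function for
each \emph{measurement}, even when two measurements share a projector.
This gives nothing new if some full-rank state has least value.

\begin{theorem}\label{thm:context}
Let $n\ge3$. Suppose that an honest, continuous scheme pays
$z_i=R_i(\{P_j\},s_i)$, and that $G$ attains its infimum on $\St$. Then
the scheme is an LRS.
\end{theorem}

\textbf{Proof}: At a minimizer $\tau$, the gradient $Z(\tau)$ is a
scalar, which we take to be $0$. Choose $\epsilon>0$ so that $\Omega$
contains the operator-norm ball of radius $2\epsilon$ about $0$. Fix an
ordered basis $B=(P_1,\ldots,P_n)$. The operators
$X=\sum_jx_jP_j\in\Omega^*$ with $x_1>\cdots>x_n$ form a connected set,
because each can be scaled into the ball, where the set is convex.
Step~1 of the appendix uses only one basis, and so still applies. On
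this set it gives
\[
s_j\,e^{F(X)/D_B}=w_je^{x_j/D_B},\qquad s_j=\Tr\sigma_XP_j,
\]
with constants $D_B,w_j>0$. Letting $X\to0$ shows that
$w_j=\Tr\tau P_j$. Summing over $j$ and letting $X\to\epsilon P_1$ gives
\[
F(\epsilon P_1)=D_B\ln\big(1-w_1+w_1e^{\epsilon/D_B}\big).
\]
The right side is strictly decreasing in $D_B$ by the power-mean
inequality, so $D_B$ depends only on $P_1$. Letting
$X\to-\epsilon P_n$ shows that it also depends only on $P_n$. Any two
rank-one projectors are orthogonal to a common third, so $D_B$ is a
constant, which we scale to $1$. Now (\ref{eq:F}) holds on a dense
subset of $\Omega^*$, hence on all of it, and
Lemma~\ref{lem:continue} applies. \qed

We do not know whether the assumption on $G$ can be removed from
Theorem~\ref{thm:context}.

\textbf{The Unrestricted Employer: }
Theorem~\ref{thm:main} fails for qubits, for general POVMs, and without
continuity.

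1. Let $n=2$, and let $Z$ be \emph{any} honest payoff. Bob can implement
it by measuring in an eigenbasis of $Z(\sigma)$ and paying the
eigenvalue. If two reports lead to the same projector $P$ with the same
predicted probability, the left side of (\ref{eq:mono}) vanishes, so the
reports are equal. The pair $(P,s)$ thus determines the payment, and
locality imposes no restriction at all.

2. The Brier payoff $Z(\sigma)=2\sigma-(\Tr\sigma^2)I$ is honest and
continuous, with loss $\Tr(\rho-\sigma)^2$ and $\|Z\|\le1$. Bob can
implement it by measuring the POVM $\{(I\pm Z)/2\}$ and paying $\pm1$,
which is a local reward. This is a variant
of~\cite[Example~3.4]{Frongillo}.

3. Let Bob label the eigenvectors of $\sigma$ in decreasing order of
eigenvalue, and pay $\ln s_i+C_i$ with $C_1>\cdots>C_n$. The logarithmic
part is honest, and the truth also maximizes $\sum_iC_ip_i$ by Ky Fan's
maximum principle. So the scheme is honest and local, but $Z$ is
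discontinuous at $I/n$. (The appendix of~\cite{BKH} eliminates such
constants by choosing the order of the eigenvalues relative to the
labels, and so tacitly excludes sorting.)

Continuity is needed even when labels are ignored. Let $Z_0$ have simple
spectrum, and set
\[
Z(\sigma)=Z_0+\sum_{k\ge1}b_k(\sigma)\,\epsilon_kL_k .
\]
Here the $L_k$ are dense in the unit sphere of Hermitian operators, the
$\epsilon_k>0$ are summable, and $b_k(\sigma)$ is $1$ if
$\Tr\sigma L_k>0$ and $0$ otherwise. The truth maximizes the expectation
of each term. For $\sigma\ne\rho$, some $k$ has
$\Tr\rho L_k>0>\Tr\sigma L_k$, so $Z$ is honest.

Choose the terms inductively. Suppose that the $2^{k-1}$ possible
partial sums have simple spectra, and that no two share an eigenvector.
Take $L_k$ sharing no eigenvector with any of them. This is an open
dense condition, so the sequence can be kept dense. For small
$\epsilon_k$ the next $2^k$ partial sums have the same property. Require
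the remaining tail to keep their spectra simple, and to move their
eigenprojectors by less than a third of the least distance between any
two. Then one eigenprojector of $Z(\sigma)$ determines every
$b_k(\sigma)$, so the payment is a function of the observed projector
alone. Each $b_k$ is a locally constant function of $Z$, so the range
of $Z$ is disconnected and the scheme is not an LRS.

Without locality, honest quantum payoffs are the subgradients of
arbitrary strictly convex functions. This was argued by
Blume-Kohout~\cite{BK} and proved by Frongillo~\cite{Frongillo}, who
also showed that projective measurements implement all of them. Scores
based on the eigenbasis of the report are studied further
in~\cite{Frongillo,AlMasri}. The quantum relative entropy has other
axiomatic characterizations~\cite{WGE,Gour}, and logarithmic payoffs
against fixed odds go back to Kelly~\cite{Kelly}; see~\cite{Sharma} for
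a quantum gambler who chooses the measurement. The honesty of an LRS is
a short consequence of~\cite{BFT}. Our contribution is the converse,
which derives the reference state, the measurement and the measured
relative entropy from conditions that mention none of them.

The case for Bayesian estimation in~\cite{BKH} is unaffected. Expected
rewards are linear in $\rho$, so an uncertain Alice should report her
posterior mean under every LRS. The uniqueness of relative entropy as
her loss, and the infinite risk attached to every singular estimate,
require more than the likelihood principle. By
Corollary~\ref{cor:hers}, they hold exactly when Bob's rewards treat
all projectors of equal rank alike.

\appendix

\section{Perturbing the payoff in commuting directions}
\label{app:commuting}

We need a version of the classical theorem on small open sets. The
difference-quotient argument is the standard one (compare~\cite{AO}),
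and we give it to check that it is local.

\begin{lemma}\label{lem:aczel}
Let $n\ge3$, and let $V$ be a relatively open set of strictly positive
probability vectors. Suppose that real functions $r_1,\ldots,r_n$
satisfy
\[
\sum_jp_jr_j(q_j)<\sum_jp_jr_j(p_j)
\]
for all distinct $p,q\in V$. Then for each $s\in V$ there are $D>0$ and
$c_1,\ldots,c_n$ such that $r_j(a)=D\ln a+c_j$ for $a$ near $s_j$.
\end{lemma}

\textbf{Proof}: Choose short open intervals $J_j$ of equal length about
the $s_j$. For $j\ne k$ we can give these two coordinates any values in
$J_j\times J_k$, compensate in a third coordinate, and remain in $V$.
Compare $(a,b)$ with $(a+h,b-h)$, where $h\neq0$. Put
$u=r_j(a+h)-r_j(a)$ and $v=r_k(b)-r_k(b-h)$. The hypothesis, used in
both orders, gives
\[
\frac ab\,u<v<\frac{a+h}{b-h}\,u .
\]
For $h>0$ this forces $u>0$. So $r_j$ is strictly increasing on $J_j$,
and is differentiable at some $a$. Dividing by $h$ and letting $h\to0$
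from either side shows that $r_k$ is differentiable at every
$b\in J_k$, with $b\,r_k'(b)=a\,r_j'(a)$. As $j\ne k$ were arbitrary,
all these products equal one constant $D$, which is positive by strict
monotonicity. \qed

\textbf{Proof of Lemma~\ref{lem:commuting}}: Let $\Omega'$ be the open
set of operators in $\Omega$ with simple spectrum. For $X\in\Omega'$,
Bob's measurement for the report $\sigma_X$ must consist of the
rank-one eigenprojectors of $X$, because $Z(\sigma_X)=X-F(X)I$.

1. \emph{One basis.} Fix rank-one projectors $P_1,\ldots,P_n$ summing to
$I$. For $X(x)=\sum_jx_jP_j\in\Omega$, write $f(x)=F(X(x))$ and
$s_j(x)=\Tr\sigma_{X(x)}P_j$. Let
\[
M=\{x:X(x)\in\Omega',\ f(x)=0\}.
\]
Since $F(X+tI)=F(X)+t$, the set $M$ is a continuous graph over an open
subset of the hyperplane $\sum_jx_j=0$. Honesty gives
\[
s(x)\cdot x'<s(x)\cdot x\qquad(x\ne x'\text{ in }M).
\]
So $s$ is injective on $M$. By invariance of domain it maps $M$
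homeomorphically onto an open subset of the simplex.

On a convex open piece $V$ of that subset, $x_j$ is a continuous
function of $s$. On the convex set $V\cap\{s_j=a\}$, locality confines
it to the countable set $\{R_i(P_j,a)\}_i$, so it is constant there.
Thus $x_j=r_j(s_j)$, and Lemma~\ref{lem:aczel} applies. (The same holds
for the rewards of Theorem~\ref{thm:context}, since one basis has only
countably many labelings.) Restoring multiples of $I$, we find that
\begin{equation}\label{eq:slice}
s_j(x)\,e^{f(x)/D}=w_je^{x_j/D}
\end{equation}
near each $x$ with $X(x)\in\Omega'$, for constants $D,w_j>0$. Summing
over $j$ determines $f$, and then
$\partial s_j/\partial x_j=s_j(1-s_j)/D$. So $D=D(X)$ is a well-defined
function on $\Omega'$, locally constant when only the eigenvalues vary.

2. \emph{One projector.} Fix a rank-one projector $P$. We claim that $D$
is locally constant on the operators in $\Omega'$ that commute with
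$P$. Write these as $Y=yP+W$, with $W$ Hermitian on the kernel of $P$,
and let $s=\Tr\sigma_YP$. By (\ref{eq:mono}), $s$ is strictly increasing
in $y$. Invariance of domain therefore makes $(s,W)$ local coordinates,
which we restrict to the product of an interval and a ball.

The payment for the outcome $P$ is $y-F(Y)$. For fixed $s$ it is
continuous in $W$ and lies in $\{R_i(P,s)\}_i$, so it is a function
$r(s)$ of $s$ alone. For fixed $W$, (\ref{eq:slice}) says that
$r(s)=D(Y)\ln s+\mathrm{const}$ near each point. Hence $D(Y)=s\,r'(s)$
is independent of $W$ and locally constant in $s$, as claimed.

3. \emph{All bases.} Let $X(x^0)\in\Omega'$ have eigenbasis
$\{\ket j\}$. List the operators $\ket j\bra k-\ket k\bra j$ and
$i(\ket j\bra k+\ket k\bra j)$, for $j<k$, as $A_1,\ldots,A_m$, and put
$U_\theta=e^{\theta_1A_1}\cdots e^{\theta_mA_m}$. The map
$(x,\theta)\mapsto U_\theta X(x)U_\theta^\dagger$ has invertible
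derivative at $(x^0,0)$, because the entries of $x^0$ are distinct. So
every nearby operator is reached within $\Omega'$ by first moving $x$,
and then turning on $\theta_1,\ldots,\theta_m$ in order. Each rotation
moves only two eigenvectors and, as $n\ge3$, fixes a third. By step~2,
$D$ never changes along this path. Thus $D$ is locally constant on
$\Omega'$.

The Hermitian operators with a repeated eigenvalue form a closed set
that is a finite union of submanifolds of codimension at least three.
Removing it does not disconnect the open connected set $\Omega$. So
$\Omega'$ is connected, and $D$ is constant.

4. \emph{Repeated eigenvalues.} Return to a fixed basis. The functions
$w_j(x)=s_j(x)e^{(f(x)-x_j)/D}$ are continuous wherever $X(x)\in\Omega$.
They are locally constant off the hyperplanes $x_k=x_l$, which cut any
ball into finitely many convex pieces. They are therefore locally
constant everywhere on that set. If $X$ and $Y$ commute, choose a common
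eigenbasis and write $X=X(x)$, $Y=X(y)$. The $w_j$ are constant on the
segment from $x$ to $x+y$, so
\begin{align*}
e^{f(x+y)/D}&=\sum_jw_je^{(x_j+y_j)/D}\\
&=e^{f(x)/D}\sum_js_j(x)e^{y_j/D}.
\end{align*}
This is (\ref{eq:commuting}). \qed

\end{document}
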